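# Two-Sided Cuts and the High-Accuracy Complexity of Regular Strongly Monotone Variational Inequalities with a Separation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strongly monotone variational inequality in $\mathsf R^m$ is studied whose feasible set is accessible only through a separation oracle. The solution is assumed to lie on a smooth edge of codimension $k$, along which the set is approximately conical, and the operator is assumed to be smooth near the solution. The optimal number of calls for reaching squared distance $\epsilon$ is then of order $\frac{k}{\ln(k+1)}\ln\frac1\epsilon$, up to an additive term that is polynomial in $m$ and independent of $\epsilon$. For flat edges, the optimal coefficient of $\ln\frac1\epsilon$ is $(1+o(1))\frac{k}{2\ln k}$ as $k\to\infty$. For solutions on the boundary, the assumption on the set holds for every polytope. It also holds for every semialgebraic convex body and almost every constant shift of a locally Lipschitz operator.

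**Key words:** Variational inequalities, Strong monotonicity, Separation oracle, Oracle complexity, Partial smoothness.

**Résumé**

Nous étudions une inéquation variationnelle fortement monotone dont le domaine n'est connu que par un oracle de séparation. Si la solution appartient à une arête régulière de codimension $k$ et si l'opérateur est lisse près de la solution, le nombre optimal d'appels est d'ordre $\frac{k}{\ln(k+1)}\ln\frac1\epsilon$, à un terme additif près, indépendant de $\epsilon$.

# 1 Introduction

In this paper the cost of high accuracy is determined for regular strongly monotone variational inequalities over a set given by a separation oracle. The model is that of Sharifi Mokhtarian [17]. The oracle returns only the normal of a valid cut through the query point, and a feasible point within squared distance $\epsilon$ of the solution is sought.

"Regular" means that the solution lies on a smooth edge of the feasible set, along which the set is approximately conical (Definition 2.1). Let $k$ be the codimension of this edge. For a nondegenerate system of smooth inequalities, $k$ is the number of active constraints. The algorithm is given bounds on the regularity constants, but neither $k$ nor the edge. For operators that are twice continuously differentiable near the solution, the following bounds on the optimal coefficient of $\ln(1/\epsilon)$ will be established.

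| Edge | Lower bound | Upper bound |
|---|---|---|
| flat (a face of a polytope, for example), or a point | $\dfrac{k}{2\ln(k+1)}$ | $(1+o(1))\dfrac{k}{2\ln k}$ |
| curved | $\dfrac{k}{2\ln(k+1)}$ | $(1+o(1))\dfrac{2k}{\ln k}$ |

Here $o(1)$ refers to $k\to\infty$, and both upper bounds are $O(k/\ln(k+1))$ for all $k\ge1$. The dimension $m$ enters only through an additive polynomial. The lower bound is proved on boxes and also covers randomized algorithms. If the operator is merely continuous, the upper bound of the second row still holds for the separation calls. Only calls are counted, and all other computations are assumed exact.

Analytic center methods for variational inequalities were given by Goffin, Marcotte and Zhu [7], by Lüthi and Büeler [12] and, with a separation oracle, in [17]. Their bounds grow as a power of $1/\epsilon$. The center of gravity method of Levin [10] and Newman [16], with the certificates of Nemirovski, Onn and Rothblum [14], needs $O(m\ln(1/\epsilon))$ calls. That order is optimal for general convex problems at high accuracy [15, 18]. On regular problems, however, the coefficient $m$ can be replaced by $k/\ln(k+1)$. This is an absolute constant on a smooth boundary, and it saves a factor of order $\ln m$ even at a vertex.

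The factor $\ln k$ comes from the following observation. If $x$ belongs to a cone with apex $b$, then so does $2x-b$. A cut passing close to $x$ therefore bounds $b$ from *both* sides, and confines it to a thin slab.

Several ingredients are borrowed. Querying between a feasible point and an outer point is the in–out rule of Ben-Ameur and Neto [1], and exponential weights on a convex body are used as in Kalai and Vempala [9]. Charisopoulos and Davis [4] treat linearizations as approximate equations near a sharp minimum. Mifflin and Sagastizábal [13] alternate steps across and along an active manifold. These last two methods rely on function values and subgradients to converge superlinearly, which Theorem 5.2 rules out in the present model. The regularity assumption is a quantitative form of the partial smoothness of Lewis [11], and the argument for its genericity follows Bolte, Daniilidis and Lewis [2].

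All norms are Euclidean or the induced operator norms. The closed ball with center $x$ and radius $r$ is written $B(x,r)$, and the orthogonal projection onto a subspace $V$ is written $\Pi_V$.

# 2 Problem Formulation and Basic Definitions

Let $\Omega^0=B(0,1)\subset\mathsf R^m$, and let $\Gamma$ be a convex body contained in the interior of $\Omega^0$. Let $T:\Omega^0\to\mathsf R^m$ be continuous, with
$$\langle T(x)-T(y),x-y\rangle\ge\alpha\|x-y\|^2\qquad\forall x,y\in\Omega^0$$
for some $\alpha>0$. The problem
$$VI(\Gamma,T):\quad\text{find }y^*\in\Gamma\text{ with }\langle T(y^*),y-y^*\rangle\ge0\quad\forall y\in\Gamma$$
has a unique solution. An *$\epsilon$-solution* is a point $\hat y\in\Gamma$ with $\|\hat y-y^*\|^2\le\epsilon$.

An *operator call* returns one value of $T$. A *separation call* at $q$ either confirms that $q\in\Gamma$, or returns a unit vector $a$ with $\langle a,y\rangle\le\langle a,q\rangle$ for all $y\in\Gamma$. The oracle may choose $a$ adversarially. Outside $\Omega^0$, a cut is available without a call.

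**Definition 2.1** *Let $1\le k\le m$, $\Lambda\ge2$, $0<\nu\le1$ and $W=B(y^*,1/\Lambda)$. Suppose that $\alpha\ge1/\Lambda$, that $\|T\|\le\Lambda$ on $\Omega^0$, that $W\subset\Omega^0$, and that $\Gamma$ contains a ball of radius $1/\Lambda$. The problem is* regular of codimension $k$, *with constants $(\Lambda,\nu)$, if the following hold.*

*(R1) There is a $C^3$ map $G:W\to\mathsf R^k$ with $G(y^*)=0$ such that $\mathcal M=\{y\in W:G(y)=0\}$ is contained in $\Gamma$. On $W$, the first three derivatives of $G$ have norm at most $\Lambda$, and the $k$ singular values of $G'$ are at least $1/\Lambda$.*

*(R2) There is a unit vector $\kappa$ with $\|G(x)\|\le\Lambda\langle\kappa,G(x)\rangle$ for all $x\in\Gamma\cap W$.*

*(R3) If $z\in\mathcal M$, $x\in\Gamma\setminus\{z\}$, $d=(x-z)/\|x-z\|$ and $0<s\le1/\Lambda$, then*
$$\operatorname{dist}(z+sd,\Gamma)\le\Lambda s\,(s+\|z-y^*\|)^\nu .$$

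*The problem is* flat *if $G$ is affine. The operator is* smooth *if it is $C^2$ on $W$, with $\|T'\|,\|T''\|\le\Lambda$ there.*

Thus $\mathcal M$ is a smooth edge, $\Gamma$ is pointed across it, and $\Gamma$ is close to its tangent cones along it. Strict complementarity is not required. The tangent and normal spaces of $\mathcal M$ at $z$ are denoted by $U(z)=\ker G'(z)$ and $V(z)=U(z)^\perp$.

**Lemma 2.1** *Let $G$ satisfy the derivative bounds of (R1), and let $\|y-y^*\|+\Lambda\|w-G(y)\|<1/\Lambda$. Then $G(y')=w$ for some $y'\in W$ with $\|y'-y\|\le\Lambda\|w-G(y)\|$.*

**Proof.** Solve $\dot x=G'(x)^\dagger(w-G(y))$ with $x(0)=y$, where $\dagger$ denotes the pseudoinverse. The speed is at most $\Lambda\|w-G(y)\|$, so the path stays in $W$ up to time 1, and $G(x(1))=w$. □

The next theorem describes the scope of Definition 2.1.

**Theorem 2.1**

*(a) Suppose that $\Gamma=\{y:G(y)\in K\}$ in a neighborhood of $y^*$, where $K\subset\mathsf R^k$ is a pointed closed convex cone, $k\ge1$, $G$ is $C^3$, $G(y^*)=0$ and $G'(y^*)$ is onto. Then the problem is regular of codimension $k$, with $\nu=1$ and some $\Lambda$.*

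*(b) If $\Gamma$ is a polytope and $y^*$ is on its boundary, the problem is regular and flat. Here $k$ is the codimension of the smallest face containing $y^*$.*

*(c) Let $\Gamma$ be semialgebraic and $T$ locally Lipschitz. Then for almost every $p\in\mathsf R^m$, the problem $VI(\Gamma,T-p)$ either has an interior solution or is regular for some $k,\Lambda,\nu$.*

**Proof.** Increasing $\Lambda$ shrinks $W$, so it is enough to check (R1)–(R3) locally.

(a) Condition (R1) is clear, and (R2) holds because $K$ is pointed. In (R3), $z+sd\in\Gamma$ for all sufficiently small $s$, so $G'(z)d\in K$. Since $G(z+sd)=sG'(z)d+O(s^2)$, Lemma 2.1 gives $\operatorname{dist}(z+sd,\Gamma)=O(s^2)$, uniformly in $z$ and $d$.

(b) Apply (a) with $G(y)=\Pi_V(y-y^*)$, where $V$ is the span of the normals active at $y^*$.

(c) Let $N(z)$ and $K(z)$ be the normal and tangent cones of $\Gamma$ at $z$. A closed-valued semialgebraic map on a semialgebraic set is continuous outside a subset of smaller dimension [5]. By cell decomposition and induction on the dimension, the boundary of $\Gamma$ is therefore a finite disjoint union of semialgebraic $C^3$ manifolds, on each of which $N$ is continuous and has constant dimension.

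Let $\mathcal S$ be one of these manifolds, with $\dim N=k$ on it. As $N(z)$ is orthogonal to $\mathcal S$, one has $\dim\mathcal S+k\le m$. If the solution lies on $\mathcal S$, then $p$ is in the image of the graph of $N|_{\mathcal S}$ under the locally Lipschitz map $(z,n)\mapsto T(z)+n$. This image is a null set when $\dim\mathcal S+k<m$. So one may assume that $y^*\in\mathcal S$ and $\dim\mathcal S=m-k$. A local defining map $G$ of $\mathcal S$ then satisfies (R1), and $N(y^*)$ spans $V(y^*)$. Continuity of $N$ and polarity give
$$z_j\in\mathcal S,\quad z_j\to y^*,\quad d_j\in K(z_j),\quad d_j\to d\quad\Longrightarrow\quad d\in K(y^*). \tag{1}$$

For (R2), choose a unit vector $\kappa$ such that $n=-G'(y^*)^T\kappa$ is in the relative interior of $N(y^*)$. Suppose that $x_j\in\Gamma$, $x_j\to y^*$ and $\|G(x_j)\|>j\langle\kappa,G(x_j)\rangle$. Let $z_j$ be a nearest point of $\mathcal M$ to $x_j$. By (1), a subsequence of $(x_j-z_j)/\|x_j-z_j\|$ converges to a unit vector $d\in K(y^*)\cap V(y^*)$, and $\langle\kappa,G'(y^*)d\rangle\le0$. This says that $\langle n,d\rangle\ge0$, which contradicts the choice of $n$.

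For (R3), let $\psi(\rho)$ be the supremum of $\operatorname{dist}(z+sd,\Gamma)/s$ over $z\in\mathcal S$, unit vectors $d\in K(z)$ and $s>0$ with $s+\|z-y^*\|\le\rho$. By convexity this quotient is nondecreasing in $s$. Along a sequence as in (1) with $s_j\to0$, its upper limit is thus at most $\operatorname{dist}(y^*+sd,\Gamma)/s$ for every $s>0$. This bound tends to $0$ with $s$, because $d\in K(y^*)$. Hence $\psi(\rho)\to0$ as $\rho\to0$. Since $\psi$ is semialgebraic, $\psi(\rho)=O(\rho^\nu)$ for some $\nu>0$. □

Case (a) is the cone reducibility of Bonnans and Shapiro [3]. It covers $k$ active $C^3$ inequalities with independent gradients, as well as nondegenerate semidefinite constraints.

**Convention on constants.** From now on the problem is regular. The letter $P$ denotes a number bounded by a fixed polynomial in $m$, $\ln\Lambda$ and $1/\nu$, and $C$ denotes a number of the form $e^P$. Both depend only on $(m,\Lambda,\nu)$, and they may change from line to line unless they carry a subscript. A number is *small* if it is at most $1/C$ for a suitable $C$, and a point is *near* another if their distance is small. The constants in a conclusion never depend on how far below its threshold a small number lies.

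# 3 Centers of Gravity

By Grünbaum's theorem [8], a cut through the center of gravity of a convex body keeps at most the fraction $1-1/e$ of its volume. The first lemma collects standard consequences (compare [14]).

**Lemma 3.1**

*(a) With $P$ calls one can find $y^c$ such that $B(y^c,r_0)\subset\Gamma$, where $r_0=1/(2\Lambda\sqrt m)$.*

*(b) Let $X$ be either $\Gamma$ or a known nonempty compact convex subset of $\Omega^0$, and let $0<\zeta<1$. With $O(m\ln(\Lambda/\zeta))$ calls one can find points $x_i\in X$ and convex weights $\pi_i$ such that*
$$\sum_i\pi_i\langle T(x_i),x_i-x\rangle\le\zeta\qquad\forall x\in X. \tag{2}$$
*If $X$ is known, only operator calls are made.*

*(c) Suppose that (2) holds, that every point of $X$ is within $\zeta'$ of $\Gamma$, and that $y^*$ is within $\zeta'$ of $X$. Then $\bar x=\sum_i\pi_ix_i$ satisfies $\|\bar x-y^*\|^2\le\Lambda(\zeta+2\Lambda\zeta')$.*

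**Proof.** (a) Consider the set of points $y$ whose $2m$ translates by $\pm1/(2\Lambda)$ along the coordinate axes all lie in $\Gamma$. It contains a ball of radius $1/(2\Lambda)$. The normal of a cut at any translate of $y$ gives a valid cut for this set through $y$. So the center of gravity method finds a point of the set in $O(m\ln\Lambda)$ steps, and the convex hull of its translates contains the required ball.

(b) Start from $\Omega^0$ if $X=\Gamma$, and otherwise from $X$ within its affine hull. At an infeasible center, add the oracle's cut. At a feasible center $x_i$, add $\langle T(x_i),y-x_i\rangle\le0$. If this inequality is trivial on the affine hull, then $x_i$ alone satisfies (2).

Put $\beta=\zeta/(2\Lambda)$. After $O(m\ln(\Lambda/\zeta))$ steps the remaining volume is below that of $\beta X$. Let $X'\supset X$ be the starting set with only the feasibility cuts applied. For each $x\in X'$, some point of $x+\beta(X-x)\subset X'$ violates an operator cut. Hence $\min_i\langle T(x_i),x_i-x\rangle\le2\beta\Lambda=\zeta$. The minimax theorem on the known set $X'$ gives the weights.

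(c) By convexity and strong monotonicity,
$$\alpha\|\bar x-y^*\|^2\le\sum_i\pi_i\langle T(x_i),x_i-y^*\rangle-\sum_i\pi_i\langle T(y^*),x_i-y^*\rangle\le(\zeta+\Lambda\zeta')+\Lambda\zeta'. \qquad\square$$

Now let $S$ be a convex body in a $k$-dimensional affine space $A$. For $b\in S$, a vector $g$ and $\lambda>0$, define the potential
$$\Phi(S,\lambda)=\int_Se^{-\lambda\langle g,w-b\rangle}\,dw .$$
The *weighted center* $\mu=\mu(S,\lambda)$ is the mean of the probability density on $S$ proportional to the integrand. It does not depend on $b$.

**Lemma 3.2**

*(a) $\ \dfrac{\partial}{\partial\lambda}\ln\Phi(S,\lambda)=-\langle g,\mu-b\rangle\ge-\dfrac k\lambda$.*

*(b) Let $x\in A$, $\delta=\langle a,\mu-x\rangle>0$ and $0<t\le1/24$. Then the set $S^+=\{w\in S:|\langle a,w-x\rangle|\le2t\delta\}$ satisfies $\Phi(S^+,\lambda)\le12t\,\Phi(S,\lambda)$.*

**Proof.** (a) The identity follows by differentiation. Moreover, $\lambda^k\Phi(S,\lambda)$ is the integral of $e^{-\langle g,w\rangle}$ over $\lambda(S-b)$. This set grows with $\lambda$, since $b\in S$.

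(b) Under the weighted distribution, $\langle a,w-x\rangle$ has a log-concave density $f$ with mean $\delta$. A log-concave density on the line is at least $1/e$ times its supremum at its mean [6]. So for $\ell<\delta$ one has $f\ge f(\ell)/e$ on $[\ell,\delta]$, and therefore $f(\ell)\le e/(\delta-\ell)$. The probability of $[-2t\delta,2t\delta]$ is thus at most $4et/(1-2t)\le12t$. □

# 4 Locating the Edge

This section shows how to recover the normal space of $\mathcal M$, and then a point of $\mathcal M$, from arbitrary valid cuts. Put $\omega(\rho)=\rho$ if the problem is known to be flat, and $\omega(\rho)=\sqrt\rho$ otherwise.

**Lemma 4.1** *Let $z\in\mathcal M$ be near $y^*$.*

*(a) If $w\in U(z)$ has small norm, then $\operatorname{dist}(z+w,\Gamma)\le\Lambda^2\|w\|^2$.*

*(b) If a cut with normal $a$ is returned at a point within a small distance $\rho$ of $z$, then $\|\Pi_{U(z)}a\|\le C\omega(\rho)$.*

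**Proof.** Part (a) follows from $\|G(z+w)\|\le\Lambda\|w\|^2$ and Lemma 2.1. For a unit vector $d\in U(z)$ and small $s$, it gives $s\langle a,d\rangle\le\rho+\Lambda^2s^2$. Take $s=\sqrt\rho$. In the flat case the quadratic term is absent, and one may take $s=1/(2\Lambda)$. □

Put $\tau=r_0/(8\Lambda^2)$ and $r=\tau r_0/16$. A vector $v$ is called *inward* if $\|v\|\le2$ and $B(y^*+v,2r)\subset\Gamma$. By convexity, such a vector satisfies
$$B(x+sv,\,rs)\subset\Gamma\qquad\text{for all }x\in\Gamma\cap B(y^*,r)\text{ and }0\le s\le1. \tag{3}$$

**Lemma 4.2** *Suppose an inward vector $v$ is known, together with a point $y$ within a small distance $\rho$ of some $z\in\mathcal M$ near $y^*$. Then at most $2m^2$ separation calls, all within $C\rho$ of $z$, produce exactly $k$ cut normals $a_1,\dots,a_k$. The matrix with these columns has smallest singular value at least $1/C_1$, and their span $V$ satisfies*
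$$\|\Pi_V-\Pi_{V(z)}\|\le C\omega(\rho).$$
*The value of $k$ need not be known in advance.*

**Proof.** Put $p=y+(2\rho/r)v$, $D=60\Lambda^3m/r$ and $h=D\rho$. By (3), $B(p,\rho)\subset\Gamma$. Also $\|p-z\|\le5\rho/r\le h$.

Start with $V=\{0\}$. Query $p\pm hw$ for each $w$ in an orthonormal basis of $V^\perp$. If some cut is returned, add one returned normal $a$ to $V$ and repeat. Otherwise stop.

Since $p+\rho a\in\Gamma$, a cut at $p\pm hw$ has $|\langle a,w\rangle|\ge1/D$. So each new normal is at distance at least $1/D$ from the span of its predecessors, and there are at most $2m^2$ calls. The singular values of the resulting matrix have product at least $D^{-m}$, and each is at most $\sqrt m$. Thus one can take $C_1=(D\sqrt m)^m$. By Lemma 4.1(b), every unit vector of $V$ is then within $C\omega(\rho)<1$ of $V(z)$. In particular, $\dim V\le k$.

At termination, $p\pm hw\in\Gamma$ for each basis vector $w$ of $V^\perp$. By Taylor's formula,
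$$\|G(p\pm hw)\mp hG'(z)w\|\le E:=5\Lambda\rho/r+2\Lambda h^2 .$$
Condition (R2), applied to both points, gives
$$\|G(p+hw)\|\le\Lambda\langle\kappa,G(p+hw)+G(p-hw)\rangle\le2\Lambda E .$$
Hence $h\|G'(z)w\|\le3\Lambda E$, and
$$\|\Pi_{V(z)}w\|\le\frac{3\Lambda^2E}{h}=\frac1{4m}+6\Lambda^3h\le\frac1{2m}.$$
It follows that $V^\perp\cap V(z)=\{0\}$, so $\dim V=k$. For subspaces of equal dimension, $\|\Pi_V-\Pi_{V(z)}\|$ equals the largest distance from a unit vector of $V$ to $V(z)$. □

A coordinate system is now fixed. Let $h_0$ be a small number, to be chosen last. Lemma 3.1, with $X=\Gamma$ and $\zeta'=0$, yields $y^c$ and a point $\bar y\in\Gamma$ with $\|\bar y-y^*\|\le h_0$. The vector $y^c-\bar y$ is inward. Apply Lemma 4.2 with $y=\bar y$, $z=y^*$ and $\rho=h_0$, and set
$$V_0=\operatorname{span}(a_1,\dots,a_k),\qquad U_0=V_0^\perp,\qquad g=-\frac1k\sum_{i=1}^ka_i,\qquad v=\frac\tau2\,\Pi_{V_0}(y^c-\bar y).$$
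Write $u^*=\Pi_{U_0}y^*$ and $C_2=2mC_1$.

**Lemma 4.3**

*(a) The vector $v\in V_0$ is inward.*

*(b) If $b\in\mathcal M$ is near $y^*$, then*
$$\|x-b\|\le C_2\langle g,x-b\rangle\qquad\forall x\in\Gamma\cap(b+V_0). \tag{4}$$

*(c) There is a $C^3$ map $u\mapsto z(u)\in\mathcal M\cap(u+V_0)$, defined for $u\in U_0$ near $u^*$, with $z(u^*)=y^*$ and with its first three derivatives bounded by $C$. It is affine in the flat case.*

**Proof.** (a) Let $v^*=\frac\tau2\Pi_{V(y^*)}(y^c-y^*)$. Then $y^*+v^*$ is the midpoint of $y^*+\tau(y^c-y^*)$ and $y^*-\tau\Pi_{U(y^*)}(y^c-y^*)$. The first point is the center of a ball of radius $\tau r_0$ in $\Gamma$. The second is within $4\Lambda^2\tau^2=\tau r_0/2$ of $\Gamma$, by Lemma 2.1. Hence $B(y^*+v^*,4r)\subset\Gamma$. Finally, $\|v-v^*\|\le2r$ because $h_0$ is small.

(b) Let $x\ne b$ and $d=(x-b)/\|x-b\|$. The cut with normal $a_i$ was returned within $Ch_0$ of $y^*$. So (R3) gives, for $0<s\le1/\Lambda$,
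$$\langle a_i,d\rangle\le\frac{Ch_0+\|b-y^*\|}{s}+\Lambda(s+\|b-y^*\|)^\nu .$$
Fix $s$ by $\Lambda(2s)^\nu=1/(4C_2)$. For small $h_0$ and $\|b-y^*\|$, the right side is at most $1/(2C_2)$. Consequently $-\langle a_i,d\rangle\ge|\langle a_i,d\rangle|-1/C_2$. Since $d\in V_0$, one has $\sum_i|\langle a_i,d\rangle|\ge1/C_1$. Thus $\langle g,d\rangle\ge1/(kC_1)-1/C_2\ge1/C_2$.

(c) As $V_0$ is close to $V(y^*)$, the restriction of $G'(y^*)$ to $V_0$ has an inverse of norm at most $2\Lambda$. Apply the implicit function theorem with the bounds of (R1). □

By (4) and (R3), the section of $\Gamma$ by $A=u+V_0$ resembles a pointed cone with apex $b=z(u)$. The following procedure locates this apex. Its parameters are
$$\theta=\frac1{\ln(k+2)},\qquad t=\min\Big\{\frac1{24},\frac{\ln^3(k+2)}k\Big\},$$
and its cost will be expressed through
$$c_k=\frac{(1+\theta)k}{\ln(1/(12t))}+\frac6{t\theta}+1. \tag{5}$$
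Note that $c_k=(1+o(1))\,k/\ln k$ as $k\to\infty$. Hence $c_k=O(k/\ln(k+1))$ for all $k\ge1$.

**Procedure (two-sided cuts)**

**0.** (Initialization) The input is $y\in A$ with $\|y-b\|\le\rho$, and a ratio $0<\xi<1$. Set
$$\sigma=\frac{\xi\rho}{2kC_2},\qquad s=\frac{t\theta\sigma}4,\qquad x=y+\frac\rho r\,v,\qquad S=A\cap B(y,2\rho),\qquad\lambda=\frac1\rho .$$

**1.** (Weight) With $\mu=\mu(S,\lambda)$, increase $\lambda$ continuously for as long as $\lambda<1/\sigma$ and $\lambda\langle g,x-\mu\rangle<\theta k$. If the latter inequality still holds afterwards, return $x$.

**2.** (Query) Call the separation oracle at $q=x+t(\mu-x)+sv$.
If $q$ is confirmed feasible, set $x=q$.
Else, with the returned normal $a$ and $\delta=\langle a,\mu-x\rangle$, set $S=\{w\in S:|\langle a,w-x\rangle|\le2t\delta\}$.
Go to Step 1.

**Theorem 4.1** *Let $u\in U_0$ be near $u^*$, let $\rho$ be small, and let $0<\rho'<\rho$. Given a point of $u+V_0$ within $\rho$ of $z(u)$, at most*
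$$c_k\ln(\rho/\rho')+P_1$$
*separation calls produce a point $y'\in\Gamma\cap(u+V_0)$ and a linear map $Z:U_0\to\mathsf R^m$ such that*
$$\|y'-z(u)\|\le\rho',\qquad\Pi_{U_0}Z=I,\qquad\|Z-z'(u)\|\le C_3\,\omega(\rho').$$

**Proof.** Consider first one run of the procedure. Assume that $\rho$ and $\|b-y^*\|$ are at most $(\xi/C)^{1/\nu}$, for a sufficiently large $C$ independent of $\xi$. The initial $x$ is feasible by (3), so $x\in\Gamma\cap A$ throughout. Put $\Delta=\langle g,x-b\rangle\ge0$. Initially $\Delta\le3\rho/r$.

At every query,
$$\langle g,x-\mu\rangle\ge\theta k/\lambda\ge\theta\sigma. \tag{6}$$
Since $\langle g,sv\rangle\le2s=t\theta\sigma/2$, a feasible answer decreases $\Delta$ by at least $\frac t2\langle g,x-\mu\rangle$. In particular $\Delta$ never increases, and (4) gives $\|x-b\|\le3C_2\rho/r$. By (R3) and the assumption on $\rho$ and $b$,
$$\operatorname{dist}(2x-b,\Gamma)\le2\Lambda\|x-b\|\,\big(2\|x-b\|+\|b-y^*\|\big)^\nu\le rs. \tag{7}$$

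*The slabs contain the apex.* Suppose a cut is returned at $q$. Then $\langle a,w-x-sv\rangle\le t\delta$ for all $w\in\Gamma$. By (3) and (7), the three points
$$x+sv+rsa,\qquad b+sv,\qquad2x-b+sv$$
belong to $\Gamma$. Substituting them gives
$$rs\le t\delta,\qquad|\langle a,b-x\rangle|\le t\delta .$$
Thus $\delta>0$, and $S$ always contains $A\cap B(b,rs)$.

*Feasible answers.* By Lemma 3.2(a) and (6),
$$\Delta\le\langle g,x-\mu\rangle+\frac k\lambda\le\frac2\theta\langle g,x-\mu\rangle .$$
Together with (6), this gives $\theta(\Delta+\sigma)\le3\langle g,x-\mu\rangle$. So a feasible answer multiplies $\Delta+\sigma$ by at most $1-t\theta/6$. The number of feasible answers is at most
$$\frac6{t\theta}\ln\Big(1+\frac{3\rho}{r\sigma}\Big). \tag{8}$$

*Cuts.* Let $\beta_k$ be the volume of the unit ball of $\mathsf R^k$. Initially $\Phi\le e^3\beta_k(2\rho)^k$. By Jensen's inequality on $A\cap B(b,rs)$, one always has $\Phi\ge\beta_k(rs)^k$. While $\lambda$ is being increased,
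$$\frac{\partial}{\partial\lambda}\ln\Phi=\langle g,x-\mu\rangle-\Delta\le\frac{\theta k}\lambda .$$
So all executions of Step 1 together raise $\ln\Phi$ by at most $\theta k\ln(\rho/\sigma)$. By Lemma 3.2(b), each cut lowers $\ln\Phi$ by at least $\ln(1/(12t))$. The number of cuts is at most
$$\frac{3+\theta k\ln(\rho/\sigma)+k\ln(2\rho/(rs))}{\ln(1/(12t))}. \tag{9}$$

*Output.* By (8) and (9) the run ends after at most $(c_k-1)\ln(1/\xi)+P_0$ calls, where $P_0\ge1$ does not depend on $\xi$. At that moment $\lambda=1/\sigma$, and Lemma 3.2(a) gives $\Delta\le(\theta+1)k\sigma\le2k\sigma$. By (4), $\|x-b\|\le\xi\rho$.

Now fix $\xi=e^{-P_0}$. The initial assumption then says only that $\rho$ is small and $b$ is near $y^*$, and a run costs at most $c_kP_0$ calls. Performing $\lceil\ln(\rho/\rho')/P_0\rceil$ successive runs gives $y'$.

Finally, apply Lemma 4.2 at $y'$. The resulting space $V$ is close to $V_0$, so $\|\Pi_Vw\|\ge\|w\|/2$ for $w\in V_0$. Hence there is a unique $Z$ with range $V^\perp$ and $\Pi_{U_0}Z=I$. The map $Z-z'(u)$ takes values in $V_0$, and
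$$\Pi_V\big(Z-z'(u)\big)=\big(\Pi_{V(z(u))}-\Pi_V\big)z'(u).$$
The bound on $Z-z'(u)$ follows. □

An application of Theorem 4.1 will be called a *measurement at $u$ with accuracy $\rho'$*.

# 5 Algorithm and Its Complexity

The algorithm replaces $\Gamma$ by the convex hull of a quadratic model of the edge, solves the problem over that known set, and measures the edge again at the new location. It uses a ratio $0<\eta<1$, fixed in the proof below, and the numbers
$$\gamma=\frac{\eta^2}{7\Lambda^2},\qquad h_j=\eta^jh_0,\qquad\rho_j=\Big(\frac{\gamma h_j}{C_3}\Big)^2 .$$
Let $C_4-1$ be the bound on $\|z'\|$ from Lemma 4.3(c).

**Algorithm**

**0.** (Initialization) Compute $\bar y$, $V_0$, $U_0$, $g$ and $v$ as in Section 4. Set $u^0=\Pi_{U_0}\bar y$.

**1.** (Curvature) Let $w_1,\dots,w_{m-k}$ be an orthonormal basis of $U_0$, and let $w_0=0$. For each $i$, measure at $u^0+h_0w_i$ with accuracy $h_0^4$, starting from $\bar y+h_0w_i$, and obtain $Z^{(i)}$. Define a bilinear map $H$ on $U_0$ by $H(w_i,\cdot)=(Z^{(i)}-Z^{(0)})/h_0$.
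Measure at $u^0$ with accuracy $\rho_0$, starting from $\bar y$, and obtain $(y^0,Z^0)$. Set $j=0$.

**2.** ($j$-th iteration) If $C_4h_j\le\sqrt\epsilon$, return $y^j$. Else put
$$\hat z(u)=y^j+Z^j(u-u^j)+\tfrac12H(u-u^j,u-u^j),$$
$$\Gamma^j=\operatorname{conv}\{\hat z(u):u\in U_0,\ \|u-u^j\|\le h_j\}.$$

**3.** (Step along the edge) Find points and weights satisfying (2) with $X=\Gamma^j$ and $\zeta=\gamma h_j^2$. Let $\bar x$ be their average, and set $u^{j+1}=\Pi_{U_0}\bar x$.

**4.** (Step across the edge) Measure at $u^{j+1}$ with accuracy $\rho_{j+1}$, starting from $\hat z(u^{j+1})$ with $\rho=3\gamma h_j^2$, and obtain $(y^{j+1},Z^{j+1})$. Set $j=j+1$ and go to Step 2.

The main result can now be proved.

**Theorem 5.1** *Let the problem be regular of codimension $k$, with known constants $(\Lambda,\nu)$. Let $0<\epsilon\le1/3$, and let $c_k$ be given by (5).*

*(a) The algorithm finds an $\epsilon$-solution with at most*
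$$(2c_k+1)\ln\frac1\epsilon+P \tag{10}$$
*separation calls and at most $P\ln^2(1/\epsilon)$ operator calls.*

*(b) If $T$ is smooth, Step 3 can be carried out so that (10) bounds the separation and operator calls together.*

*(c) Suppose that $k=m$, or that the problem is flat and $T$ is smooth. Then a variant of the algorithm finds an $\epsilon$-solution with at most*
$$\frac{c_k+1}2\,\ln\frac1\epsilon+P$$
*calls of both kinds together.*

**Proof.** (a) The constants of Section 4 do not depend on $\eta$ or $h_0$. Choose $\eta=e^{-P}$ such that, for every $k\le m$,
$$\ln(1/\eta)\ge c_k\ln(21\Lambda^2C_3^2)+P_1+m+1. \tag{11}$$
Then choose $h_0=\gamma/C$, with $C$ large enough for the finitely many smallness requirements in Section 4 and below.

The starting points in Step 1 are within $Ch_0$ of their targets, so Steps 0 and 1 take $P$ calls. Each $Z^{(i)}$ has error at most $C_3h_0^2$. By Lemma 4.3(c),
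$$\|H-z''(u)\|\le Ch_0\qquad\text{whenever }\|u-u^*\|\le h_0 .$$
Also, $H$ takes values in $V_0$, so $\hat z(u)\in u+V_0$.

It is claimed that
$$\|u^j-u^*\|\le h_j,\qquad\|y^j-z(u^j)\|\le\rho_j,\qquad\|Z^j-z'(u^j)\|\le\gamma h_j. \tag{12}$$
This holds for $j=0$. If it holds for $j$, Taylor's formula gives
$$\|\hat z(u)-z(u)\|\le\rho_j+\gamma h_j^2+Ch_0h_j^2\le3\gamma h_j^2\qquad\text{for }\|u-u^j\|\le h_j. \tag{13}$$
In particular, $\Gamma^j\subset B(y^*,Ch_j)\subset W$. Since $z(u)\in\Gamma$ and $\Gamma$ is convex, every point of $\Gamma^j$ is within $3\gamma h_j^2$ of $\Gamma$. Also, $y^*=z(u^*)$ is within $3\gamma h_j^2$ of $\Gamma^j$. Lemma 3.1(c) yields
$$\|\bar x-y^*\|^2\le7\Lambda^2\gamma h_j^2=h_{j+1}^2 .$$
Hence $\|u^{j+1}-u^*\|\le h_{j+1}$. Furthermore $\|u^{j+1}-u^j\|\le h_j$, because $\bar x\in\Gamma^j$. So (13) justifies the starting radius in Step 4, and Theorem 4.1 gives (12) for $j+1$.

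By (12), the feasible point $y^j$ is within $C_4h_j$ of $y^*$. The output is therefore an $\epsilon$-solution. As $C_4h_0\le1$, the number of complete iterations is at most
$$1+\frac{\ln(1/\epsilon)}{2\ln(1/\eta)} .$$
In Step 4 the ratio of the two radii is $3\gamma h_j^2/\rho_{j+1}=21\Lambda^2C_3^2\eta^{-4}$. By Theorem 4.1 and (11), an iteration makes at most
$$(4c_k+1)\ln(1/\eta)-(m+1) \tag{14}$$
separation calls. This proves (10). By Lemma 3.1(b), each execution of Step 3 takes at most $P\ln(1/\epsilon)$ operator calls, which gives the second bound.

(b) Form an affine approximation $\hat T$ of $T$ at $y^j$ by forward differences with step $h_j$. This takes $m+1$ operator calls, and $\|T-\hat T\|\le Ch_j^2$ on $\Gamma^j$. Let $\bar x$ solve the variational inequality for $\hat T$ on $\Gamma^j$, which requires no calls. Then
$$\langle T(\bar x),\bar x-x\rangle\le Ch_j^3\le\gamma h_j^2\qquad\forall x\in\Gamma^j .$$
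So (2) holds with the single point $\bar x$, and (14) leaves room for the $m+1$ calls.

(c) If $k=m$, then $U_0=\{0\}$ and $z(0)=y^*$. After Step 0, one measurement with accuracy $\min\{h_0/2,\sqrt\epsilon\}$ suffices.

Suppose now that the problem is flat, $T$ is smooth and $k<m$. After Step 0, make one measurement at $u^0$ with accuracy $\zeta=\min\{h_0,\sqrt\epsilon\}/C$, for a large $C$. This costs at most $\frac{c_k}2\ln(1/\epsilon)+P$ calls and returns $(y',Z)$. Here $z$ is affine and $\omega(\zeta)=\zeta$. So $\hat z(u)=y'+Z(u-u^0)$ is within $C\zeta$ of $z(u)$ for all $u$ near $u^*$.

Put $R(u)=Z^TT(\hat z(u))$. Near $u^*$, this map is strongly monotone with modulus $\alpha$, and its first two derivatives are bounded by $C$. Since $u^*$ minimizes $\langle T(y^*),z(u)\rangle$, one has $z'(u^*)^TT(y^*)=0$. Hence $\|R(u^*)\|\le C\zeta$ and $\|R(u^0)\|\le Ch_0$.

Apply Newton's method to $R$ from $u^0$, using forward differences with step $\|R(u)\|$. The approximate Jacobian has error at most $C\|R(u)\|$ and an inverse of norm at most $2\Lambda$. So each step satisfies
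$$\|u^+-u\|\le2\Lambda\|R(u)\|,\qquad\|R(u^+)\|\le C\|R(u)\|^2 .$$
For small $h_0$ the iterates stay near $u^*$. Each step costs at most $m+1$ operator calls and divides $\|R\|$ by at least $e^{m+1}$. After at most $\frac12\ln(1/\epsilon)+P$ calls, $\|R(u)\|\le\zeta$.

By strong monotonicity, $\|\hat z(u)-y^*\|\le C\zeta$ at this point. By (3), the point $\hat z(u)+(C\zeta/r)v$ is feasible. By the choice of $\zeta$, it is an $\epsilon$-solution. □

It remains to show that the coefficient $k/\ln k$ cannot be improved.

**Theorem 5.2** *Let $1\le k\le m$, $\Lambda\ge8\sqrt m$ and $0<\nu\le1$. Suppose that an algorithm, possibly randomized, makes at most $N$ separation calls and any number of operator calls. Suppose also that it finds an $\epsilon$-solution with probability at least $1/2$ on every flat regular problem of codimension $k$ with constants $(\Lambda,\nu)$ and smooth operator. Then*
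$$N\ge\frac k{2\ln(k+1)}\,\ln\frac1{64m\epsilon}-1 .$$

**Proof.** Let $\ell=1/(2\sqrt m)$ and $T(y)=y$. For $\beta\in[0,\ell/2]^k$, put
$$\Gamma_\beta=\{y\in[-\ell,\ell]^m:\ y_i\ge\beta_i,\ i=1,\dots,k\}.$$
The solution is $y^*=(\beta,0)$. Definition 2.1 holds with $G(y)=(y_i-\beta_i)_{i\le k}$ and $\kappa=(1,\dots,1)/\sqrt k$.

Outside the cube, let the oracle return the first violated facet of the cube. Inside the cube, let it return the first violated constraint $y_i\ge\beta_i$, if there is one. As $\beta$ varies, each query has at most $k+1$ possible answers, and operator calls reveal nothing about $\beta$.

With its random choices fixed, the algorithm therefore has at most $(k+1)^N$ possible outputs. For uniformly distributed $\beta$, a fixed output is an $\epsilon$-solution with probability at most $(4\sqrt\epsilon/\ell)^k=(64m\epsilon)^{k/2}$. Hence $(k+1)^N(64m\epsilon)^{k/2}\ge1/2$. □

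**Remark.** For regular problems with a smooth operator, Theorems 5.1 and 5.2 determine the coefficient of $\ln(1/\epsilon)$ up to an absolute constant for every $k$. For flat edges they determine it up to a factor $1+o(1)$ as $k\to\infty$. For curved edges, an asymptotic factor of 4 separates the two bounds. The exact coefficient for a fixed $k$ is not determined here, and no attempt has been made to reduce the polynomial $P$.
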